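# On the distance from a random matrix polynomial to matrix polynomials with prescribed eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P(\lambda)$ be an $n\times n$ matrix polynomial of degree $m\ge1$, and let $\mu_1,\dots,\mu_k$ be distinct nonzero numbers. The weighted spectral norm distance from $P(\lambda)$ to the polynomials having all these eigenvalues is at least the largest of the $k$ single-eigenvalue distances. We show that this trivial bound is usually exact when the coefficients are independent centered complex Gaussian matrices. For fixed degree, variances and weights, equality holds with probability tending to one for any $k=o(n/\log^5 n)$ points of a fixed disc whose mutual distances are at least of order $k^{-1/2}$. For $k>mn$ it almost surely fails. We also obtain the asymptotic law of the distance. For two fixed points, the failure probability is asymptotic to an explicit constant divided by $n$. So is the probability of the case $\gamma_*>0$, to which the main construction of Kokabifar, Loghmani, Nazari and Karbassi is devoted.

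## 1. Introduction and preliminaries

Malyshev [11] expressed the spectral norm distance from a matrix to the matrices with a given multiple eigenvalue as the maximum of a singular value over a parameter $\gamma$. Lippert [10] and Gracia [6] treated two prescribed eigenvalues. For matrix polynomials with weighted perturbations of all coefficients, lower and upper bounds were obtained by Papathanasiou and Psarrakos [12] for a multiple eigenvalue, by Kokabifar, Loghmani, Nazari and Karbassi [8] for two eigenvalues, and in [9] for $k\le n$ eigenvalues. Karow and Mengi [7] derived a formula, under multiplicity and linear independence assumptions, for perturbations of the constant coefficient alone.

The analysis in [8] splits according to whether the maximizing parameter $\gamma_*$ is positive or zero. Most of it concerns the first case, which is illustrated by a randomly generated polynomial. This suggests a question. *How often is $\gamma_*>0$, and how often does prescribing several eigenvalues cost more than prescribing the most expensive one?* The closest observation we know is in Section 4.1 of the arXiv version of [7]. In one random example there, the distance is already that of a single eigenvalue, and the authors note that this need not happen in general.

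We answer the question for complex Gaussian coefficients and nonzero points. Theorem 3.2 and Corollary 3.4 give the exact distance with high probability, for arbitrary fixed weights and nearly linearly many well separated eigenvalues. Theorem 4.5 gives the sharp failure probability for two fixed eigenvalues.

Average-case results for matrix polynomials exist for other quantities, such as condition numbers [1]. For shifts $A-zI$ of a matrix with independent entries, asymptotic independence of the small singular values and near orthogonality of their singular vectors were proved in [3, 4]. We need analogues for a different model and prove them directly. The tools we borrow are Edelman's law [5], the Schur complement method of random matrix theory, a variant of Löwdin's symmetric orthogonalization, and the coupling idea of the Chen–Stein method [2].

Section 2 contains the singular vector estimates. In Section 3 we construct an optimal perturbation and compute the distance. Section 4 treats two eigenvalues, and Section 5 gives examples.

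Throughout, $P(\lambda)=\sum_{l=0}^mA_l\lambda^l$ with $m\ge1$ and $n\ge2$. The set $\Sigma=\{\mu_1,\dots,\mu_k\}$ consists of $k\ge2$ distinct nonzero numbers. Singular values are ordered $s_1\ge s_2\ge\cdots$. We write $|B|=(B^*B)^{1/2}$ and $\phi_t(s)=\min\{1,t/s\}$, with $\phi_t(0)=1$.

**Definition 1.1.** Given nonnegative weights $w=\{\omega_0,\dots,\omega_m\}$ with $\omega_0>0$, put $w(\lambda)=\sum_l\omega_l\lambda^l$. Let $\mathcal B(P,\varepsilon,w)$ consist of the polynomials $Q(\lambda)=\sum_l(A_l+\Delta_l)\lambda^l$ with $\|\Delta_l\|\le\varepsilon\omega_l$ for all $l$. Define
$$\mathcal D=\mathcal D(P,\Sigma)=\min\{\varepsilon:\ \text{some }Q\in\mathcal B(P,\varepsilon,w)\text{ has }\det Q(\mu_i)=0\text{ for all }i\},$$
with $\min\emptyset=\infty$, and
$$B_i=\frac{P(\mu_i)}{w(|\mu_i|)},\qquad \eta_i=s_n(B_i),\qquad \eta=\max_i\eta_i .$$

The number $\eta_i$ is the distance for the single eigenvalue $\mu_i$ [13], so $\mathcal D\ge\eta$. This bound can be arbitrarily poor. For $P(\lambda)=\lambda I-\operatorname{diag}(0,1)$, $w=\{1,0\}$ and $\Sigma=\{\pm t\}$ with small $t>0$, we have $\eta=t$, while the trace gives $\mathcal D\ge1/2$.

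**Definition 1.2** ([8]). For $k=2$, let
$$F(\gamma)=\begin{bmatrix}P(\mu_1)&0\\ \gamma\,\dfrac{P(\mu_1)-P(\mu_2)}{\mu_1-\mu_2}&P(\mu_2)\end{bmatrix},\qquad s_*=\sup_{\gamma\ge0}s_{2n-1}(F(\gamma)).$$
We write $\gamma_*>0$ if $s_*>s_{2n-1}(F(0))$, and $\gamma_*=0$ otherwise.

**Definition 1.3.** A *Ginibre matrix* has independent standard complex Gaussian entries, with $\mathbb E|g|^2=1$. We call $P$ *Gaussian* if $A_l=\nu_lG_l$ with independent Ginibre matrices $G_l$ and constants $\nu_l>0$. In that case put
$$K_{ij}=\sum_l\nu_l^2\mu_i^l\bar\mu_j^l,\qquad \rho_{ij}=\frac{K_{ij}}{\sqrt{K_{ii}K_{jj}}},\qquad \tau_{ij}=\sqrt{1-|\rho_{ij}|^2},$$
$$a_i=\frac{\sqrt{K_{ii}}}{w(|\mu_i|)},\qquad \mathcal E=\max_i\sum_{j\ne i}\tau_{ij}^{-2}.$$

Then $X_i=P(\mu_i)/\sqrt{K_{ii}}$ is a Ginibre matrix and $B_i=a_iX_i$. For $j\neq i$ we have $X_j=\rho_{ji}X_i+\tau_{ij}G$, where $G$ is Ginibre and independent of $X_i$. Lagrange's identity gives
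$$K_{ii}K_{jj}\,\tau_{ij}^2\ge\nu_0^2\nu_1^2|\mu_i-\mu_j|^2>0.\tag{1}$$

## 2. Properties of the small singular values of $P(\mu_i)$ and their singular vectors

In this section $P$ is Gaussian and $\max_i a_i\le\Lambda\min_i a_i$. After rescaling the weights, $\Lambda^{-1}\le a_i\le1$. Constants may depend on $\Lambda$ only. Put
$$L=\log n,\qquad \vartheta=\mathcal EL^4/n,\qquad t_0=400L/\sqrt n .$$
We assume that $\vartheta$ is below a sufficiently small constant. Since $\mathcal E\ge k-1$, it follows that $n$ is large, $k\le n$, and $2\Lambda\sqrt{L/n}\le t_0\le\tau_{ij}$ for $i\ne j$.

For a polar decomposition $X=\Omega|X|$ and $x\ge0$, put $\Phi_x(X)=\Omega(X^*X+xI)^{1/2}$. The first lemma is a form of Edelman's law [5].

**Lemma 2.1.** *Let $X=\Omega|X|$ be Ginibre.*

1. *$\mathbb P(s_n(X)^2>x)=e^{-nx}$, and the law of $X$ conditioned on this event is that of $\Phi_x(X)$.*
2. *The variables $s_n(X)^2$, $\Omega$ and $W=X^*X-s_n(X)^2I$ are independent, and $\Omega$ is Haar distributed.*
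3. *$\mathbb P(s_{n-1}(X)^2-s_n(X)^2\le x)\le nx$.*

**Proof.** The factor $\Omega$ is Haar distributed and independent of $X^*X$, whose density on the positive definite cone is proportional to $e^{-\operatorname{tr}(\cdot)}$. Translation by $xI$ multiplies this density by $e^{-nx}$ and leaves $W$ unchanged. This proves parts 1 and 2.

The nonzero eigenvalues of $W$ have density proportional to $\prod_l\lambda_l^2e^{-\lambda_l}\prod_{l<l'}(\lambda_l-\lambda_{l'})^2$. They are therefore distributed as the squared singular values of an $(n+1)\times(n-1)$ Ginibre matrix. Deleting two rows and applying part 1 proves part 3. $\square$

**Lemma 2.2.** *Let $Y=\rho X+\tau G$, where $X,G$ are independent Ginibre matrices, $\tau>0$ and $|\rho|^2+\tau^2=1$. Let $v$ be a unit vector determined by $X$. For $h\ge400L$, put $t=h/\sqrt n$ and $R_t=t^2(Y^*Y+t^2I)^{-1}$. Outside an event of probability $n^{-6}$,*
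$$\operatorname{tr}R_t\le2h,\qquad\text{and}\qquad v^*R_tv\le\frac{24h}{n\tau^2}\quad\text{if }\|Xv\|\le\tau .$$
*If $\tau$ is fixed and $h=n^{1/10}$, the two quantities equal $(1+o(1))h$ and, under the same proviso, $(1+o(1))h/(n\tau^2)$. The $o(1)$ terms are bounded deterministically.*

**Proof.** The bounds are trivial for $h>n$, so let $h\le n$. Put $N=\operatorname{tr}R_t$, $y=Yv$ and $T=t^2\big(Y(I-vv^*)Y^*+t^2I\big)^{-1}$. A Schur complement and interlacing give
$$v^*R_tv=\frac{t^2}{t^2+y^*Ty},\qquad N\le\operatorname{tr}T\le N+1 .$$

Given $X$, the vector $g=Gv$ is standard Gaussian and independent of $T$, and $0\le T\le I$. By Gaussian concentration, $\big|\|T^{1/2}g\|-\sqrt{\operatorname{tr}T}\big|\le\sqrt{8L}+1$ with probability at least $1-2n^{-8}$. Since $y=\rho Xv+\tau g$, we get
$$v^*R_tv=\frac{t^2}{t^2+\tau^2(\sqrt N+\theta)^2},\qquad|\theta|\le4\sqrt L,\tag{2}$$
provided $\|Xv\|\le\tau$.

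The matrix $Y$ is itself Ginibre, so the same argument applies to each coordinate vector with $\rho=0$ and $\tau=1$. Summing over these vectors gives
$$N=\sum_{l=1}^n\frac{t^2}{t^2+(\sqrt N+\theta_l)^2},\qquad|\theta_l|\le4\sqrt L.\tag{3}$$
If $N\ge64L$, then (3) gives $N\le4h^2/N$. Thus $N\le2h$ in any case. As $t^2\le h$, the denominators in (3) are at most $6h$, so $N\ge h/6\ge64L$. Now (2) gives $v^*R_tv\le4t^2/(\tau^2N)\le24h/(n\tau^2)$.

For $h=n^{1/10}$, both $L$ and $t^2$ are $o(N)$, and (3) and (2) give the asymptotic statements. $\square$

**Lemma 2.3.** *There is an absolute constant $C_1$ such that, with probability at least $1-n^{-2}$, the following hold for all $i\ne j$.*

- (a) *$s_n(X_i)^2\le4L/n$.*
- (b) *$\|\phi_{t_0}(|X_i|)\|_F^2\le1600L$. In particular, at most $1600L$ singular values of $X_i$ lie in $[0,t_0]$.*
- (c) *If $u,v$ is a pair of left and right singular vectors of $X_j$ for a singular value at most $t_0$, then*
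$$u^*\phi_{t_0}(|X_i^*|)u,\quad v^*\phi_{t_0}(|X_i|)v\ \le\ \frac{C_1L^2}{n\tau_{ij}^2}.$$

**Proof.** Part (a) follows from Lemma 2.1. Part (b) follows from Lemma 2.2 and $\phi_t(s)^2\le2t^2/(s^2+t^2)$. For (c), put $t_p=2^pt_0$ and note that
$$\phi_{t_0}(s)\le\frac1n+\sum_{p=0}^{\lceil\log_2n\rceil}2^{2-p}\frac{t_p^2}{s^2+t_p^2}.$$
Apply Lemma 2.2 at each $t_p$, with $Y=X_i$, $X=X_j$ and each singular vector of $X_j$. Do the same for the adjoints. There are $O(n^3L)$ applications, so a union bound finishes the proof. $\square$

We denote this event by $\mathcal G$ and regard it as a set of polynomials.

**Definition 2.4.** Gaussian regression gives $P(\lambda)=p_i(\lambda)X_i+P^\perp(\lambda)$, where $p_i(\lambda)=\sum_l\nu_l^2\bar\mu_i^l\lambda^l/\sqrt{K_{ii}}$ and $P^\perp$ is independent of $X_i$. Let $P^{i,x}$ be obtained by replacing $X_i$ with $\Phi_{x/a_i^2}(X_i)$.

This operation increases $\eta_i^2$ by exactly $x$. By Lemma 2.1, for every Borel set $S$,
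$$\mathbb P(P\in S,\ \eta_i^2>x)=e^{-nx/a_i^2}\,\mathbb P(P^{i,x}\in S).\tag{4}$$
The next lemma shows that the other $\eta_j$ hardly move.

**Lemma 2.5.** *There is $\xi=C\vartheta/n$ such that, for $0\le x\le4L/n$ and $j\ne i$,*
$$\eta_j(P^{i,x})^2\le\eta_j(P)^2+\xi\quad\text{if }P\in\mathcal G,\qquad\quad\eta_j(P)^2\le\eta_j(P^{i,x})^2+\xi\quad\text{if }P^{i,x}\in\mathcal G .$$

**Proof.** Put $x'=x/a_i^2\le t_0^2$. The matrix $X_j$ is replaced by $X_j+\rho_{ji}H$, where $H=\Phi_{x'}(X_i)-X_i$. This $H$ has the singular vectors of $X_i$. If $s$ is a singular value of $X_i$ and $s'=\sqrt{s^2+x'}$, the corresponding singular value of $H$ is
$$s'-s=\frac{x'}{s+s'}\le t_0\phi_{t_0}(s')\le t_0\phi_{t_0}(s).\tag{5}$$
Let $P\in\mathcal G$, and let $u,v$ be the singular vectors of $s_n(X_j)\le t_0$. By (5), Lemma 2.3(c) and the Cauchy–Schwarz inequality, both $t_0|u^*Hv|$ and $\|Hv\|^2$ are at most $C_1t_0^2L^2\mathcal E/n=O(\vartheta/n)$. Expanding $\|(X_j+\rho_{ji}H)v\|^2$ gives the first inequality. The second follows in the same way, starting from $P^{i,x}$ and using the bound in terms of $s'$ in (5). $\square$

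## 3. Construction of a perturbation and computation of $\mathcal D(P,\Sigma)$

We begin with a deterministic construction. Fix a singular value decomposition of each $B_j$, and number the points so that $\eta=\eta_1$. Assume that $\eta>0$ and that, for some $0<\delta\le1/25$ and all $i$,
$$\sum_{j\ne i}\sum_u u^*\phi_\eta(|B_i^*|)u\le\delta,\qquad\sum_{j\ne i}\sum_v v^*\phi_\eta(|B_i|)v\le\delta.\tag{6}$$
Here $u$ and $v$ run over the left and right singular vectors of $B_j$ with singular values at most $\eta$. Assume also that
$$\eta_i\le(1-12\delta)\eta\qquad(i\ge2).\tag{7}$$

Let $u_1,v_1$ be singular vectors of $B_1$ for $\eta_1$. For $i\ge2$, let the columns of $U_i,V_i$ be the singular vectors of $B_i$ with singular values at most $(1-12\delta)\eta$. By (7), there is at least one such pair. Put
$$V=[V_2\ \cdots\ V_k],\qquad S_i=\phi_\eta(|B_i|)^{1/2},\qquad T_i=\phi_\eta(|B_i^*|)^{1/2},$$
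and let $J_i$ be the block inclusion with $VJ_i=V_i$. Note that $S_iV_i=V_i$ and $S_1v_1=v_1$.

The matrix $V$ need not be well conditioned, so we use a regularized orthogonalization:
$$\hat V=(I-v_1v_1^*)V,\qquad M=2(I+\hat V^*\hat V)^{-1},\qquad\tilde V=\hat VM .$$
Then $\|M\|\le2$, $\|\tilde V\|\le1$ and $v_1^*\tilde V=0$. We claim that, for $i\ge2$,
$$\tilde V^*S_i=J_iV_i^*+Z_i,\qquad\|Z_i\|\le2.4\sqrt\delta,\qquad\|J_i^*Z_i\|\le2.44\,\delta.\tag{8}$$

By (6), each of $\|V^*S_i-J_iV_i^*\|$, $\|V^*v_1\|$ and $\|S_iv_1\|$ is at most $\sqrt\delta$. The $i$th block of $V^*S_i-J_iV_i^*$ is zero. Hence
$$\hat V^*S_i=J_iV_i^*+R_i,\qquad\|R_i\|\le\sqrt\delta+\delta\le1.2\sqrt\delta,\qquad\|J_i^*R_i\|\le\delta .$$
Also $\hat V^*\hat VJ_i=\hat V^*S_iV_i=J_i+R_iV_i$, which gives $MJ_i=J_i-\frac12MR_iV_i$. It follows that
$$Z_i=MR_i\big(I-\tfrac12V_iV_i^*\big).$$
So $\|Z_i\|\le2\|R_i\|$. Since $J_i^*M=J_i^*-\frac12V_i^*R_i^*M$, we also get $\|J_i^*Z_i\|\le\|J_i^*R_i\|+\|R_i\|^2$. This proves (8).

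Define $\tilde U$ in the same way from the left singular vectors. Then $\tilde U^*T_i=J_iU_i^*+Z_i'$, with the same bounds on $Z_i'$.

Put $\zeta_j=\mu_j/|\mu_j|$. For $d=(d_2,\dots,d_k)$ in the polydisc $|d_j|\le\eta$, let $Q_d$ be the perturbation of $P$ with
$$\Delta_l=-\omega_l\Big(\bar\zeta_1^{\,l}\,\eta\,u_1v_1^*+\tilde U\Big(\bigoplus_{j\ge2}\bar\zeta_j^{\,l}d_jI\Big)\tilde V^*\Big).\tag{9}$$
The phase factors are those used in [8, 13]. The two summands have orthogonal row spaces and orthogonal column spaces, so $Q_d\in\mathcal B(P,\eta,w)$. Moreover, $Q_d(\mu_1)v_1=0$ for every $d$.

It remains to choose $d$. Put $\kappa_{ij}=w(\bar\zeta_j\mu_i)/w(|\mu_i|)$, so that $|\kappa_{ij}|\le1$ and $\kappa_{ii}=1$. For $i\ge2$, write
$$Q_d(\mu_i)/w(|\mu_i|)=B_i-d_iU_iV_i^*-N_i(d).$$
With $D=\bigoplus_{j\ge2}\kappa_{ij}d_jI$, we have
$$T_iN_i(d)S_i=\kappa_{i1}\eta\,T_iu_1v_1^*S_i+d_iU_iJ_i^*Z_i+d_iZ_i'^*J_iV_i^*+Z_i'^*DZ_i .$$
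By (6) and (8), its norm is at most $(1+4.88+5.76)\delta\eta<12\delta\eta$.

Suppose that $|d_i|=\eta$. The singular values of $T_i(B_i-d_iU_iV_i^*)S_i$ are $|s-d_i|$ for the singular values $s\le(1-12\delta)\eta$ of $B_i$, and $\min\{s,\eta\}$ for the others. All of these are at least $12\delta\eta$. Consequently
$$f_i^\theta(d)=\det\big(B_i-d_iU_iV_i^*-\theta N_i(d)\big)\ne0\qquad(|d_i|=\eta,\ 0\le\theta\le1).$$

Thus $f^\theta=(f_2^\theta,\dots,f_k^\theta)$ has no zero on the boundary of the polydisc, and its Brouwer degree does not depend on $\theta$. Each $f_i^0$ is a polynomial in $d_i$ alone, with $\operatorname{rank}V_i\ge1$ roots in $|d_i|<\eta$. The degree is therefore positive, and $f^1$ has a zero. We have proved the following.

**Theorem 3.1.** *If $\eta=\eta_1>0$ and (6), (7) hold with $0<\delta\le1/25$, then $\mathcal D(P,\Sigma)=\eta$. The distance is attained by a perturbation of the form (9).*

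Condition (6) involves only pairs of points. This is what allows $k$ to be almost as large as $n$ in the main result.

**Theorem 3.2.** *Let $P$ be Gaussian, with $\max_ia_i\le\Lambda\min_ia_i$. There is a constant $C$, depending only on $\Lambda$, such that*
$$\mathbb P\big(\mathcal D(P,\Sigma)>\eta\big)\le C\,\frac{\mathcal E\log^4n}{n}$$
*and*
$$\sup_{\varepsilon\ge0}\Big|\mathbb P\big(\mathcal D(P,\Sigma)\le\varepsilon\big)-\prod_{i=1}^k\big(1-e^{-n\varepsilon^2/a_i^2}\big)\Big|\le C\,\frac{\mathcal E\log^4n}{n}.$$

**Proof.** We may assume that $\vartheta$ is small and use Section 2. On $\mathcal G$ we have $\eta^2\le4L/n$ and $\eta/a_i\le t_0$. By Lemma 2.3(b) and (c), condition (6) then holds with
$$\delta=1600\,C_1\vartheta/L.\tag{10}$$
Put $y=96\delta L/n=O(\vartheta/n)$ and consider the disjoint events
$$\mathcal A_i=\{\eta_i^2\ge\eta_j^2+y\ \text{ for all }j\ne i\}.$$
On $\mathcal G\cap\mathcal A_i$ we have $y\ge24\delta\eta^2$. So (7) holds after renumbering, and $\mathcal D=\eta$.

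Let $x=y+\xi$. If $P\in\mathcal G$ and $\eta_i=\eta$, then $P^{i,x}\in\mathcal A_i$ by Lemma 2.5. Hence (4) gives
$$\sum_i\mathbb P(\mathcal A_i)\ge e^{-\Lambda^2nx}\sum_i\mathbb P(\mathcal G,\ \eta_i=\eta)\ge e^{-\Lambda^2nx}\,\mathbb P(\mathcal G)=1-O(\vartheta).$$
This proves the first assertion.

It now suffices to prove the second assertion with $\eta$ in place of $\mathcal D$. Put $M_i=\max_{j\le i}\eta_j^2$. Suppose that $P\in\mathcal G$ and $\eta_j^2=M_i>z$ for some $j\le i$. For $P^{j,2\xi}$, the maximum $M_i$ exceeds $z+2\xi$ and is attained only at $j$. Summing (4) over $j\le i$ as above gives
$$\mathbb P(M_i>z+2\xi)\ge e^{-2\Lambda^2n\xi}\big(\mathbb P(M_i>z)-n^{-2}\big).$$
Therefore, uniformly in $z$ and $i$,
$$\mathbb P(z<M_i\le z+2\xi)=O(\vartheta).\tag{11}$$

Fix $x=\varepsilon^2\le4L/n$, and put $\Psi_i=\mathbb P(M_i\le x)$ and $\pi_i=e^{-nx/a_i^2}$. Then $\Psi_1=1-\pi_1$. For $i\ge2$, (4) gives
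$$\Psi_{i-1}-\Psi_i=\pi_i\,\mathbb P\big(M_{i-1}(P^{i,x})\le x\big),\qquad \pi_i\,\mathbb P(P^{i,x}\notin\mathcal G)\le n^{-2}.$$
When both $P$ and $P^{i,x}$ lie in $\mathcal G$, their values of $M_{i-1}$ differ by at most $\xi$. Together with (11), this yields
$$|\Psi_i-(1-\pi_i)\Psi_{i-1}|\le C\pi_i\vartheta+2n^{-2}.$$
Since $\sum_i\pi_i\prod_{j>i}(1-\pi_j)\le1$ and $k\le n$, iteration gives $|\Psi_k-\prod_i(1-\pi_i)|=O(\vartheta)$. For $x>4L/n$, both terms are at least $1-n^{-3}$. $\square$

**Remark 3.3.** The equality $\mathcal D=\eta$ is not produced by singular polynomials. Almost surely, every $Q\in\mathcal B(P,\eta,w)$ has $\det Q\not\equiv0$.

Indeed, if $\det Q\equiv0$, then $s_n(P(z))\le\eta\,w(|z|)$ for all $z$, with equality at some $\mu_i$. The singular value $s_n(P(\mu_i))$ is almost surely simple and positive; let $u,v$ be its singular vectors. Differentiating along the circle $|z|=|\mu_i|$ gives $\operatorname{Im}(\mu_iu^*P'(\mu_i)v)=0$. Given $P(\mu_i)$, the number $u^*P'(\mu_i)v$ is a nondegenerate complex Gaussian variable, so this has probability zero.

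**Corollary 3.4.** *Fix $m$, the $\nu_l$, the weights, and $R,c>0$. Let $P$ be Gaussian, and suppose that $0<|\mu_i|\le R$ and $|\mu_i-\mu_j|\ge ck^{-1/2}$ for $i\ne j$. If $k=o(n/\log^5n)$, then $\mathbb P(\mathcal D=\eta)\to1$. If $k>mn$, then $\mathbb P(\mathcal D=\eta)=0$.*

**Proof.** The $a_i$ are bounded above and below by positive constants. By area comparison, the $j$th nearest point to $\mu_i$ is at distance at least $c'\sqrt{j/k}$. So (1) gives $\mathcal E=O(k\log k)$, and Theorem 3.2 applies. The last statement follows from Remark 3.3, since a nonzero $\det Q$ has at most $mn$ roots. $\square$

## 4. Two eigenvalues and the probability that $\gamma_*>0$

Let $k=2$. Denote by $u,v$ the singular vectors of $s_n(B_1)$, and by $u',v'$ those of $s_n(B_2)$. Put
$$\Pi_u=I-uu^*,\qquad\Pi_v=I-vv^*,\qquad\kappa=\kappa_{21},$$
$$\alpha=u'^*u,\qquad\beta=v^*v',\qquad q=|\alpha|^2+|\beta|^2-2\operatorname{Re}(\kappa\alpha\beta)\ge0 .$$
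The first three lemmas are deterministic.

**Lemma 4.1.** *Let $\sigma=\eta_1>0$ be a simple singular value of $B_1$. Then $\mathcal D=\sigma$ if and only if $B_2-\sigma(\kappa uv^*+E)$ is singular for some contraction $E=\Pi_uE\Pi_v$. If $Z=B_2-\sigma\kappa uv^*$ is invertible, this is equivalent to $\sigma\|\Pi_vZ^{-1}\Pi_u\|\ge1$.*

**Proof.** Write $\Delta_l=-\sigma\omega_lE_l$ with contractions $E_l$, and suppose that $Q(\mu_1)z=0$ with $\|z\|=1$. Then $B_1z/\sigma$ is a convex combination of the vectors $\zeta_1^lE_lz$. Hence we may take $z=v$, and $\zeta_1^lE_lv=u$ whenever $\omega_l>0$.

Such a contraction has the form $E_l=\bar\zeta_1^luv^*+E_l'$ with $E_l'=\Pi_uE_l'\Pi_v$. Evaluating $Q$ at $\mu_2$ gives the stated condition. For the converse, take $E_l'=\bar\zeta_2^lE$.

The last assertion follows from $\det(Z-\sigma E)=\det Z\,\det(I-\sigma E\,\Pi_vZ^{-1}\Pi_u)$. $\square$

**Lemma 4.2.** *Let $w=\{1,0,\dots,0\}$, and suppose that the $2n$ singular values of $P(\mu_1)$ and $P(\mu_2)$ are distinct and positive. Then $\gamma_*>0$ if and only if $\mathcal D>\eta$.*

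**Proof.** The matrix $F(\gamma)$ is similar to $B_1\oplus B_2$, and a constant perturbation $\Delta$ changes it by $\Delta\oplus\Delta$. Thus $s_*\le\|\Delta\|$ whenever the nullities of $B_1+\Delta$ and $B_2+\Delta$ add up to at least two. Hence
$$s_*\le\min\{\mathcal D,\ s_{n-1}(B_1),\ s_{n-1}(B_2)\}.$$
If $\mathcal D=\eta$, the right side equals $s_{2n-1}(F(0))$, so $\gamma_*=0$.

Now let $\mathcal D>\eta$. We have $F(\gamma)=\sum_l\left[\begin{smallmatrix}\mu_1&0\\ \gamma&\mu_2\end{smallmatrix}\right]^l\otimes A_l$, and interchanging $\mu_1,\mu_2$ changes the $2\times2$ matrix by a unitary similarity. So we may assume that $\sigma=\eta_1>\eta_2$. Put $c=\sigma u-B_2v$ and $H=B_2B_2^*-\sigma^2I$.

Suppose that some $z\ne0$ has $z^*c=0$ and $z^*Hz\le0$. Then $\|\Pi_vB_2^*z\|\le\sigma\|\Pi_uz\|$, so some contraction $E=\Pi_uE\Pi_v$ satisfies $\sigma E^*z=\Pi_vB_2^*z$. This gives $z^*(B_2-\sigma uv^*-\sigma E)=0$, contrary to Lemma 4.1 with $\kappa=1$.

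So $H$ is positive definite on $c^\perp$. It is invertible and has a negative eigenvalue. Hence it has exactly one, and $c^*H^{-1}c<0$. In particular, $\sigma=s_{2n-1}(F(0))$ is simple. Second order perturbation theory for $F(\gamma)^*F(\gamma)$ gives
$$s_{2n-1}(F(\gamma))^2=\sigma^2-\frac{\gamma^2\sigma^2}{|\mu_1-\mu_2|^2}\,c^*H^{-1}c+O(\gamma^3).$$
This exceeds $\sigma^2$ for small $\gamma>0$. $\square$

**Lemma 4.3.** *Let $\eta_1>\eta_2>0$, with $\eta_1$ simple. Suppose that (6) holds with $\delta$ below a small absolute constant, and that $s_{n-1}(B_2)^2\ge(1+\sqrt\delta)\eta_2^2$. Then, for some $e=O(\delta^{3/2})$,*
$$\mathcal D>\eta_1\iff\eta_1^2-\eta_2^2<(q+e)\eta_2^2 .$$

**Proof.** By (6), $|\alpha|^2,|\beta|^2\le\delta$, so $q\le4\delta$. If $\eta_2\le(1-12\delta)\eta_1$, both sides are false with $e=0$, by Theorem 3.1. We may therefore assume that $\eta_1/\eta_2=1+O(\delta)$.

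Put $R=\eta_2B_2^{-1}$, so that $Ru'=v'$ and $R^*v'=u'$. By (6), each of $\|Ru\|^2$, $\|R^*v\|^2$ and $|v^*Ru|$ is at most $\delta$. The Sherman–Morrison formula shows that $Z$ is invertible, with
$$\tilde R:=\eta_2Z^{-1}=R+\kappa'Ruv^*R,\qquad\kappa'=\kappa+O(\delta).$$
Hence $H=\tilde R^*\Pi_v\tilde R$ satisfies $H=R^*R+O(\delta)$ and $u^*Hu=O(\delta)$. Moreover,
$$\|\Pi_v\tilde R\Pi_u\|^2=\lambda_{\max}\big(H-H^{1/2}uu^*H^{1/2}\big).$$

The matrix on the right is an $O(\delta)$ perturbation of $R^*R$. The largest eigenvalue of $R^*R$ is $1$, with eigenvector $u'$ and gap at least $\sqrt\delta/2$. Therefore
$$\|\Pi_v\tilde R\Pi_u\|^2=u'^*Hu'-|u^*H^{1/2}u'|^2+O(\delta^{3/2}).$$
From $\|H^{1/2}u'-u'\|\le\|Hu'-u'\|=O(\delta)$ we get $|u^*H^{1/2}u'|^2=|\alpha|^2+O(\delta^{3/2})$. From $\tilde Ru'=v'+\kappa'\beta Ru$ we get
$$u'^*Hu'=1+2\operatorname{Re}(\kappa\alpha\beta)-|\beta|^2+O(\delta^2).$$
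Thus $\eta_2^2\|\Pi_vZ^{-1}\Pi_u\|^2=1-q+O(\delta^{3/2})$, and Lemma 4.1 finishes the proof. $\square$

From now on $P$ is Gaussian, $n\to\infty$, and all other data are fixed. Write $X=X_1$ and $Y=X_2=\rho X+\tau G$.

**Lemma 4.4.** *Let $\mathbf s=(s_1,\dots,s_n)$ be the singular values of $Y$. Then $\mathbb E\big[n|\beta|^2\mid\mathbf s\big]\to\tau^{-2}$ in $L^1$.*

**Proof.** Let $v'_l$ be the right singular vectors of $Y$ and put $z_l=n|v^*v'_l|^2$, so that $z_n=n|\beta|^2$. Take $t=n^{-1/3}$, $t'=n^{-2/5}$ and $T=48n^{1/6}/\tau^2$. Let $\pi_l$ be probability weights supported on $\{l:s_l\le t\}$ and proportional there to $t'^2/(s_l^2+t'^2)$. Put $\bar z=\sum_l\pi_l\min\{z_l,T\}$, with $\bar z=0$ if $s_n>t$.

Outside an event of probability $O(n^{-2})$, we have $s_n\le t$ and Lemma 2.2 applies at both $t$ and $t'$. At $t$ it gives $z_l\le T$ whenever $s_l\le t$. At $t'$ it gives $\operatorname{tr}R_{t'}\sim n^{1/10}$ and $nv^*R_{t'}v\sim n^{1/10}/\tau^2$. For $s>t$,
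$$\frac{t'^2}{s^2+t'^2}\le2\Big(\frac{t'}t\Big)^2\frac{t^2}{s^2+t^2},$$
so the indices with $s_l>t$ contribute only $O(n^{1/30})$ to these two quantities. Hence $\bar z=\tau^{-2}+o(1)$ outside the exceptional event. Since $0\le\bar z\le T$, we get $\bar z\to\tau^{-2}$ in $L^1$.

Now condition on $\mathbf s$ and fix $l$ with $s_l\le t$. Let $Y^\sharp$ be obtained by interchanging $v'_l$ and $v'_n$ in the singular value decomposition of $Y$. It has the same conditional law as $Y$, and $\|Y^\sharp-Y\|_F\le2t$.

Write $X=\bar\rho Y+\tau G'$ with $G'$ independent of $Y$, and put $X^\sharp=\bar\rho Y^\sharp+\tau G'$. The pairs $(X,Y)$ and $(X^\sharp,Y^\sharp)$ have the same conditional law. Given the decomposition of $Y$, the Gaussian laws of $X$ and $X^\sharp$ are at total variation distance $O(t)$. Consequently
$$\mathbb E[\min\{z_l,T\}\mid\mathbf s]=\mathbb E[\min\{z_n,T\}\mid\mathbf s]+O(Tt),\qquad Tt=O(n^{-1/6}).$$
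Averaging with the weights $\pi_l$ shows that $\mathbb E[\min\{z_n,T\}\mid\mathbf s]\to\tau^{-2}$ in $L^1$. The truncation can be removed because $z_n\le n$ and $\mathbb P(z_n>T)=O(n^{-2})$. $\square$

**Theorem 4.5.** *Fix $m$, the $\nu_l$, the weights, and distinct nonzero $\mu_1,\mu_2$. For Gaussian $P$, as $n\to\infty$,*
$$\mathbb P(\mathcal D>\eta)\sim\frac{4a_1^2a_2^2}{(a_1^2+a_2^2)^2\,\tau_{12}^2}\cdot\frac1n$$
*and*
$$\mathbb P(\gamma_*>0)\sim\frac{4K_{11}^2K_{22}^2}{(K_{11}+K_{22})^2\,(K_{11}K_{22}-|K_{12}|^2)}\cdot\frac1n .$$

**Proof.** By Lemma 4.2, the second formula is the first with $w=\{1,0,\dots,0\}$. Put $x=s_n(X)^2$, $y=s_n(Y)^2$ and $b=a_2^2/a_1^2$. Take $\delta\asymp L^3/n$ as in (10). We compute the probability of $\mathcal N=\{\eta_2<\eta_1<\mathcal D\}$.

*Decoupling.* Write $X=\Omega(W+xI)^{1/2}$ as in Lemma 2.1. Let $\tilde{\mathbb P}$ be the law of $(X,Y)$ when $Y$ is instead defined as $\rho\,\Omega W^{1/2}+\tau G$. The vector $v$ spans $\ker W$, and $u=\Omega v$. So under $\tilde{\mathbb P}$, the variable $x$ is exponential with rate $n$ and independent of $(u,v,Y)$.

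Given $X$, the two laws of $Y/\tau$ differ by the translation $J=(\rho/\tau)(X-\Omega W^{1/2})$. By (5), $\|J\|_F^2=O(L^3/n)$ whenever $X$ satisfies Lemma 2.3(a) and (b). Under the two laws, the logarithm of the likelihood ratio is $2\operatorname{Re}\operatorname{tr}(J^*G)\pm\|J\|_F^2$. Under either law it is therefore at most $n^{-1/3}$ in modulus, outside an event of probability $O(n^{-2})$. Thus, uniformly over functions $0\le f\le1$ of $(X,Y)$,
$$\mathbb Ef=\big(1+O(n^{-1/3})\big)\tilde{\mathbb E}f+O(n^{-2}).\tag{12}$$

*Reduction to $q$.* Let $\mathcal S=\{s_{n-1}(Y)^2\ge(1+\sqrt\delta)y\}$. By Lemma 2.1, $\mathbb P(\mathcal S^c)=O(L\sqrt\delta)$. Put
$$\mathcal N^\pm=\{0<x-by<(q\pm C\delta^{3/2})by\},$$
with $C$ the constant implicit in Lemma 4.3. That lemma gives $\mathcal N^-\subset\mathcal N\subset\mathcal N^+$ on $\mathcal G\cap\mathcal S$.

On $\mathcal G$, each of these three events implies $0<x-by\le96\delta L/n$. For $\mathcal N$ this follows from Theorem 3.1, and for $\mathcal N^\pm$ from $q\le4\delta$. By (12) and the independence of $x$ under $\tilde{\mathbb P}$, this inequality and $\mathcal S^c$ occur together with probability $O(L^2\delta^{3/2})=o(1/n)$. Hence
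$$\mathbb P(\mathcal N^-)-o(1/n)\le\mathbb P(\mathcal N)\le\mathbb P(\mathcal N^+)+o(1/n).$$

*Evaluation.* Put $\psi(z)=bze^{-bz}$. Integrating out $x$, and using $\tilde{\mathbb E}q^2=O(\delta^2)$, we find
$$\tilde{\mathbb P}(\mathcal N^\pm)=\tilde{\mathbb E}\Big[e^{-nby}\big(1-e^{-nby(q\pm C\delta^{3/2})_+}\big)\Big]=\tilde{\mathbb E}[\psi(ny)q]+O(\delta^{3/2}).$$
Replacing $\Omega$ by $\Omega(I-2vv^*)$ preserves $\tilde{\mathbb P}$, fixes $Y$ and $v$, and changes the sign of $u$. So the term $\operatorname{Re}(\kappa\alpha\beta)$ contributes nothing.

By (12), we may return to $\mathbb P$ in the two remaining terms. They are then equal, as one sees by taking adjoints. Since $ny$ is a standard exponential variable, Lemma 4.4 gives
$$n\,\mathbb P(\mathcal N)\to\frac2{\tau^2}\int_0^\infty bze^{-(1+b)z}\,dz=\frac{2a_1^2a_2^2}{\tau^2(a_1^2+a_2^2)^2}.$$
The event $\eta_1<\eta_2<\mathcal D$ contributes the same amount, and $\eta_1=\eta_2$ has probability zero. $\square$

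## 5. Examples

The values below are evaluations of the theorems, not simulations.

**Example 5.1.** Take $m=2$, $\nu_0=\nu_1=\nu_2=1$, and the two pairs of points used in the examples of [8]. For $(\mu_1,\mu_2)=(1,2+i)$ we have $K_{11}=3$, $K_{22}=31$ and $|K_{12}|^2=61$. Thus
$$n\,\mathbb P(\gamma_*>0)\to\frac{8649}{9248}\approx0.935 .$$
For $(\mu_1,\mu_2)=(5,-1)$ we have $K_{11}=651$, $K_{22}=3$ and $K_{12}=21$, and the limit is approximately $0.0236$.

**Example 5.2.** Fix $m$, take $\nu_l=\omega_l=1$ for all $l$, and let $\Sigma$ be the set of $k$th roots of unity. Then $a_i^2=1/(m+1)$, and $\mathcal E=O(k^2)$ by (1). If $k\to\infty$ and $k=o(\sqrt n/\log^2n)$, Theorem 3.2 gives the Gumbel law
$$\mathbb P\big((m+1)\,n\,\mathcal D(P,\Sigma)^2-\log k\le z\big)\to\exp(-e^{-z}).$$

## 6. Conclusions

For a large complex Gaussian matrix polynomial of fixed degree, with fixed variances and weights, $o(n/\log^5n)$ well separated nonzero eigenvalues in a fixed disc can usually be prescribed at exactly the cost of the most expensive one. The distance is then obtained from $k$ smallest singular values, with no optimization. The number of eigenvalues is optimal up to a power of $\log n$. For two fixed points, the case $\gamma_*>0$ has probability asymptotic to an explicit multiple of $1/n$.

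We do not claim that the logarithmic factors are sharp. The probabilistic results do not cover real coefficients or monic polynomials, although the deterministic Theorem 3.1 applies to both, with complex perturbations.
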